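\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,left=32mm,right=32mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Price formation with fixed transaction costs]{Square-root singularities in a price formation MFG model with fixed transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a one-dimensional price formation mean-field game with deterministic supply, in which the convex market impact is replaced by a fee $K>0$ per trade. The holding cost $V$ is uniformly convex, the terminal cost is convex, both have bounded second derivatives, and initial holdings are bounded. For every integrable supply, we prove that an equilibrium exists and that its price is $\frac12$-H\"older continuous. On the support of the supply, the price is unique and is the uniform limit of a fully discrete semi-Lagrangian scheme. The exponent $\frac12$ is attained, however small the fee. If $V'(x)/x\to\gamma$ at infinity, then near every simple interior zero $t_0$ of the supply the price increment is asymptotic to $\pm\sgn(t-t_0)\sqrt{\gamma K_*|t-t_0|}$, with $K\le K_*\le 2K$, and holdings at time $t_0$ have a Pareto tail of exponent $5$. Some $C^\infty$ supplies produce prices of infinite variation.
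\end{abstract}

\maketitle

\section{Introduction}

This paper concerns price formation in a mean-field game (MFG) whose agents pay a fixed fee for each transaction. MFGs, introduced in \cite{LL} and \cite{HMC}, describe equilibria among many small optimizing agents. In the price model of \cite{GS}, agents trade a commodity at a rate $\alpha$ and bear a uniformly convex impact cost $l_0(\alpha)$, while the price adjusts so that demand absorbs a given supply. A fixed fee is a friction of the opposite kind, since it favors rare and large trades. We ask whether such a market has a well-defined price, and what that price looks like.

A \emph{strategy} is a finite list $\sigma=(y_0;\tau_1,y_1;\dots;\tau_n,y_n)$, with $n\geq0$, holdings $y_i\in\R$, and trading times $0\le\tau_1\le\dots\le\tau_n\le T$. The holding at time $t$ is $X(t)=y_j$, where $j=\#\{i:\tau_i\le t\}$. Our problem is the following.

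\begin{problem}\label{pro1}
Let an initial distribution $\bar m\in\mathcal P(\R)$, costs $V,\bar u\in C^2(\R)$, a supply $Q\in L^1(0,T)$, and a fee $K>0$ be given. Find a bounded Borel price $\varpi:[0,T]\to\R$ and a probability measure $P$ on strategies, with $\E\sum_i|y_i-y_{i-1}|<\infty$, such that
\begin{enumerate}
\item[i.] $y_0$ has law $\bar m$;
\item[ii.] $P$-almost every strategy is \emph{optimal}; that is, among the strategies with the same $y_0$, it minimizes
\begin{equation}\label{eq:J}
J_\varpi(\sigma)=\int_0^TV(X(t))\,dt+\bar u(y_n)+\sum_{i=1}^n\big[K+\varpi(\tau_i)(y_i-y_{i-1})\big];
\end{equation}
\item[iii.] the market clears:
\begin{equation}\label{eq:balance}
\E X(t)=M(t):=\int_\R x\,d\bar m+\int_0^tQ(s)\,ds,\qquad t\in[0,T].
\end{equation}
\end{enumerate}
\end{problem}

With convex impact and regular data, the price is Lipschitz continuous \cite{ABGG,GG}. Numerical methods for that model include a primal-dual algorithm \cite{WFN} and an extragradient method \cite{GG}. Our starting point is the work of Ashrafyan and Gomes \cite{AG}, who adapted the semi-Lagrangian (SL) method of \cite{CS} to it. They showed that the scheme is a multivalued monotone operator, that it keeps holdings bounded, and that its limits are weak solutions. They single out the convexity of $l_0$ as the source of stability and uniqueness, noting that the Hamiltonian may be infinite without it. Their monotonicity identity, however, only uses the fact that agents minimize. This suggests applying the scheme to a fixed fee, for which there is no finite Hamiltonian.

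Fixed costs have been studied in several related settings. A stationary equilibrium between two agents is constructed in \cite{LMW}, and the strong sensitivity of the timing of lumpy purchases to prices is stressed in \cite{House}. MFGs with impulse controls appear in \cite{Bertucci,BCG,ALS}, where agents interact through their costs rather than through a balance condition. The convexifying effect of a continuum of traders goes back to \cite{Aumann}, and multipliers of a balance condition serve as prices for markets with start-up costs in \cite{GHP}. We are not aware of earlier results on the well-posedness of Problem~\ref{pro1} or on the regularity of its price.

We work under the assumptions of Section~\ref{sec:assumptions}: $V$ is uniformly convex, $\bar u$ is convex, both have bounded second derivatives, and $\bar m$ has compact support. After describing the model in Section~\ref{sec:background}, we introduce the scheme in Section~\ref{sec:discretization} and estimate its solutions in Section~\ref{sec:estimates}. In Sections~\ref{sec:existence} and \ref{sec:monotonicity}, we prove that Problem~\ref{pro1} has a solution and that the price is $\frac12$-H\"older continuous. On the support of $Q$, the price is unique and the discrete prices converge to it uniformly. Thus existence and uniqueness of the price survive the loss of convex impact.

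Lipschitz regularity and bounded holdings do not survive. Our main result, Theorem~\ref{thm:main}, assumes in addition that $V'(x)/x\to\gamma$ as $|x|\to\infty$. If $Q$ has a simple zero at $t_0\in(0,T)$, say with $Q'(t_0)<0$, then for some $K_*\in[K,2K]$,
\begin{equation}\label{eq:intro}
\begin{aligned}
\varpi(t)-\varpi(t_0)&\sim\sgn(t-t_0)\sqrt{\gamma K_*|t-t_0|}&&\text{as }t\to t_0,\\
P\big(X(t_0)>z\big)&\sim\tfrac25|Q'(t_0)|\,(K_*/\gamma)^2z^{-5}&&\text{as }z\to\infty.
\end{aligned}
\end{equation}
This holds for every $K>0$. By contrast, in a frictionless market everyone holds $M(t)$, and $\varpi'=V'(M)$ is continuous. The theorem covers the first benchmark of \cite{AG} once its quadratic impact is replaced by a fee.

The mechanism is as follows. The last units bought before $t_0$ are taken by a few agents who resell them soon after $t_0$. A round trip of short duration $\ell$ across a price rise $D$ earns about $D^2/(2\gamma\ell)$, and this must pay for the fees. These round trips are nested, as in optimal transport on the line with a concave cost \cite{McCann}. The difficulty is to prove that no other trading pattern clears the market.

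The first part of that proof is in Section~\ref{sec:shape}. There we show that the price is strictly convex on intervals where $Q>0$ and strictly concave on intervals where $Q<0$, and we bound its oscillation from below. It follows that the price has infinite variation for some $C^\infty$ supplies. The same holds when the supply, known in advance, is a typical Brownian path with a zero in $(0,T)$. Section~\ref{sec:law} derives \eqref{eq:intro} by a blow-up argument.

\section{Background}\label{sec:background}

The $i$th trade of a strategy is a \emph{purchase} if $y_i>y_{i-1}$ and a \emph{sale} if $y_i<y_{i-1}$. Its \emph{size} is $|y_i-y_{i-1}|$. We admit trades of size zero and simultaneous trades. An optimal strategy has neither, because deleting or merging them saves a fee. The space of strategies is the disjoint union over $n$ of closed subsets of $\R^{2n+1}$. On continuous prices with the uniform norm, $J_\varpi(\sigma)$ is jointly continuous in $(\varpi,\sigma)$.

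The value function $u(x,t)$ is the least cost on $[t,T]$ starting from the holding $x$. Formally, it solves the quasi-variational inequality
\[
\max\Big\{-u_t-V(x),\ u(x,t)-K-\inf_y\big[u(y,t)+\varpi(t)(y-x)\big]\Big\}=0,
\]
which replaces the Hamilton-Jacobi equation of \cite{GS}. We do not use this equation. We only need that $u(\cdot,0)$ is upper semicontinuous, being an infimum of continuous functions, and that
\begin{equation}\label{eq:ubound}
u(x,0)\le u(y,0)+K+\varpi(0)(y-x).
\end{equation}
In particular, for a solution of Problem~\ref{pro1}, $u(\cdot,0)$ is locally bounded.

The distribution of agents at time $t$ is the law of $X(t)$. The volumes bought and sold are the finite measures
\[
\nu^\pm=\E\sum_i(y_i-y_{i-1})^\pm\,\delta_{\tau_i},
\]
and \eqref{eq:balance} is equivalent to $\nu^+-\nu^-=Q\,dt$ on $[0,T]$. Let $J_0$ denote the cost at zero price. If $P$ clears the market and $J_0$ is integrable, then for every bounded Borel $\theta$,
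\begin{equation}\label{eq:payment}
\E J_\theta=\E J_0+\int_0^T\theta\,Q\,dt.
\end{equation}

\section{Main assumptions}\label{sec:assumptions}

\begin{hyp}\label{hyp:costs}
There are constants $0<\gamma_0\le\gamma_1$ such that $\gamma_0\le V''\le\gamma_1$ and $0\le\bar u''\le\gamma_1$.
\end{hyp}

\begin{hyp}\label{hyp:data}
The measure $\bar m$ has compact support, and $Q\in L^1(0,T)$.
\end{hyp}

Atoms in $\bar m$ are allowed. We write $\supp Q$ for the support of $|Q|\,dt$. The next assumption is used only in Section~\ref{sec:law}.

\begin{hyp}\label{hyp:gamma}
$V'(x)/x\to\gamma$ as $|x|\to\infty$.
\end{hyp}

All three assumptions are preserved by the reflection $(x,\varpi,Q)\mapsto(-x,-\varpi,-Q)$, which exchanges purchases and sales. The \emph{slope} of a trade from $a$ to $b\ne a$ is
\[
\lambda(a,b)=\frac{V(b)-V(a)}{b-a}.
\]
It is symmetric and strictly increasing in each argument. For $a<b$,
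\begin{equation}\label{eq:secant}
V'(a)+\tfrac{\gamma_0}2(b-a)\le\lambda(a,b)\le V'(b)-\tfrac{\gamma_0}2(b-a).
\end{equation}

\section{Discretization}\label{sec:discretization}

Fix $0<\rho\le1$ and $h=T/N$ with $N\ge2$. Set $x_i=i\rho$, $t_k=kh$, and $Q_k=h^{-1}\int_{t_k}^{t_{k+1}}Q$. Let $\bar m_i=\int\beta_i\,d\bar m$, where the $\beta_i$ are the $\mathbb P_1$ basis functions. This projection preserves mass and mean.

We take the SL scheme of \cite{AG} with $l_0(\alpha)=(K/h)\mathbf 1_{\alpha\ne0}$, and we interpolate $V$ together with $u_{k+1}$ at the foot of the characteristic. Apart from the fee, the function to be minimized is then piecewise linear, so it suffices to minimize over nodes. For $k=0,\dots,N-1$, the scheme reads
\begin{equation}\label{eq:scheme}
\begin{cases}
u_{i,k}=\min_{j\in\Z}\big\{K\mathbf 1_{j\ne i}+\varpi_k(x_j-x_i)+hV(x_j)+u_{j,k+1}\big\},\\[2pt]
m_{j,k+1}=\sum_i\mu_{i,k}(j)\,m_{i,k},\\[2pt]
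\sum_{i,j}(x_j-x_i)\,\mu_{i,k}(j)\,m_{i,k}=hQ_k,
\end{cases}
\end{equation}
with $u_{i,N}=\bar u(x_i)$ and $m_{i,0}=\bar m_i$. As in \cite{AG}, the relaxed control $\mu_{i,k}$ is a probability measure on the minimizers in the first line.

A \emph{grid strategy} has holdings in $\rho\Z$ and makes nonzero trades at distinct times among $t_0,\dots,t_{N-1}$. The first line of \eqref{eq:scheme} is the dynamic programming equation for \eqref{eq:J} on grid strategies. Hence the Markov chain with transitions $\mu_{i,k}$ defines a law $P^{\rho,h}$ on optimal grid strategies, under which $\E X(t)=M(t_{k+1})$ on $[t_k,t_{k+1})$. We denote by $\varpi^{\rho,h}$ the piecewise linear interpolant of the $\varpi_k$, extended as a constant on $[t_{N-1},T]$.

We find discrete prices by maximizing a dual function, as in \cite{GHP,WFN}.

\begin{lemma}\label{lem:discrete}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, system \eqref{eq:scheme} has a solution.
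\end{lemma}

\begin{proof}
Define $F(\varpi)=\sum_i\bar m_iu_{i,0}-h\sum_k\varpi_kQ_k$ on $\R^N$. The function $V$ grows quadratically, and $\bar u$ lies above an affine function. So, for prices in a bounded set, only finitely many grid strategies from a given node can be optimal. Thus $F$ is concave, and locally it is a finite sum of minima of finitely many affine functions.

Take $R\in\rho\Z$ with $R>\max_kh|Q_k|$. Trading $-R\sgn\varpi_k$ at each $t_k$ shows that $F\to-\infty$ at infinity, so $F$ has a maximizer. The superdifferential of $F$ consists of the vectors $(\E[\text{trade at }t_k]-hQ_k)_k$, taken over laws on optimal grid strategies with initial distribution $(\bar m_i)$. At the maximizer, one of these vectors is zero. The marginals and transition probabilities of that law solve \eqref{eq:scheme}, with any minimizer chosen at nodes without mass.
\end{proof}

\section{Some properties and estimates}\label{sec:estimates}

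The fee controls the number of trades but not their sizes. The next lemma provides the missing bound on volume.

\begin{lemma}\label{lem:onesided}
Suppose that Assumption~\ref{hyp:costs} holds and $1\le k\le N-2$. Then optimal grid strategies do not include both a purchase and a sale at $t_k$.
\end{lemma}

\begin{proof}
Move an optimal trade from $a$ to $b$ at $t_k$ to the time $t_{k\pm1}$, merging it with any trade already there. This cannot lower the cost, so
\[
(b-a)\big(\varpi_{k\pm1}-\varpi_k\mp h\lambda(a,b)\big)\ge0.
\]
A purchase thus satisfies $\varpi_k-\varpi_{k-1}\le h\lambda(a,b)\le\varpi_{k+1}-\varpi_k$, and a sale satisfies the reverse inequalities.

Suppose that there are a purchase from $a$ to $b$ and a sale from $a'$ to $b'$. Then the two price increments agree, and all optimal trades at $t_k$ have the same slope. Both $b$ and $b'$ minimize $x_j\mapsto\varpi_kx_j+hV(x_j)+u_{j,k+1}$, whereas the value at $a$ exceeds the minimum by at least $K$. Hence $a\ne b'$, and trading from $a$ to $b'$ is also optimal. Therefore $\lambda(a,b)=\lambda(a,b')=\lambda(a',b')$. This gives $b=b'$ and $a=a'$, a contradiction.
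\end{proof}

\begin{lemma}\label{lem:estimates}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, there is $C$, independent of $\rho$ and $h$, such that every solution of \eqref{eq:scheme} satisfies
\begin{enumerate}
\item[i.] $\E\big[n+\int_0^TX^2dt+\sum_i|y_i-y_{i-1}|\big]\le C$;
\item[ii.] for $h<\delta\le T/2$ and $R>0$,
\[
\E(|X(T)|-R)^+\le\frac C{\delta R}+\int_{T-2\delta}^T|Q|\,dt+\rho;
\]
\item[iii.] $|\varpi_k|\le C$ and $|\varpi_k-\varpi_l|\le C|t_k-t_l|^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R_0\in\rho\Z$ with $1\le R_0-\max|M|\le2$. Let $U$ be uniform on $[-R_0,R_0]$ and independent of $y_0$. On $[t_k,t_{k+1})$, let an agent hold $R_0$ if $U<M(t_{k+1})$ and $-R_0$ otherwise. This law has the same mean trades as $P^{\rho,h}$, and hence the same mean payment. Its mean number of trades is at most $1+\|Q\|_{L^1}$. By optimality, $\E J_0\le C$ under $P^{\rho,h}$. Since $\E\bar u(X(T))\ge\bar u(M(T))$, the first two terms in i.\ are bounded.

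By Lemma~\ref{lem:onesided}, the mean size of the trade at $t_k$ is $h|Q_k|$ for $1\le k\le N-2$. Hence
\begin{equation}\label{eq:interior}
\E|X(t)-X(s)|\le\|Q\|_{L^1},\qquad s,t\in[0,t_{N-1}).
\end{equation}
Let $B$ be the event of trading at $t_{N-1}$, and let $X^-$ be the holding just before that time. On $B$, the holding $X(T)$ minimizes a fixed strictly convex function on the grid, so it is within $\rho$ of its conditional mean. If $\psi$ is convex and $1$-Lipschitz, the balance condition and Jensen's inequality give
\[
\E[\psi(X(T));B]\le\E[\psi(X^-);B]+h|Q_{N-1}|+\rho.
\]
Consequently,
\begin{equation}\label{eq:last}
\E\psi(X(T))\le\E\psi(X(s))+\int_s^T|Q|\,dt+\rho,\qquad 0\le s<t_{N-1}.
\end{equation}
Averaging \eqref{eq:interior} and \eqref{eq:last} over $s\in[0,T/2)$ shows that $\sup_t\E|X(t)|\le C$. This bounds the volumes at $t_0$ and $t_{N-1}$ and completes i. For ii., take $\psi(x)=(|x|-R)^+\le x^2/R$ and average \eqref{eq:last} over $[T-2\delta,T-\delta]$.

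For iii., let $s=t_k<t=t_l$, and add $\zeta\in\rho\Z$ to the holdings of an optimal strategy on $[s,t)$. This requires at most two more trades, so
\begin{equation}\label{eq:roundtrip}
\zeta\big(\varpi(t)-\varpi(s)\big)\le2K+\int_s^t\big[V(X+\zeta)-V(X)\big]\,dt'.
\end{equation}
The right-hand side has mean at most $2K+C(t-s)(|\zeta|+\zeta^2)$. Taking $\zeta$ of either sign with $0\le|\zeta|-(t-s)^{-1/2}\le1$ gives the H\"older bound. Adding instead $\zeta$, with $1\le|\zeta|\le2$, on all of $[t_k,T]$ gives $|\varpi_k|\le C$.
\end{proof}

\section{Existence of solutions}\label{sec:existence}

\begin{theorem}\label{thm:existence}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, Problem~\ref{pro1} has a solution. More precisely, every sequence of solutions of \eqref{eq:scheme} with $\rho,h\to0$ has a subsequence along which $\varpi^{\rho,h}\to\varpi$ uniformly and $P^{\rho,h}\to P$ weakly, where $(\varpi,P)$ solves Problem~\ref{pro1}.
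\end{theorem}

\begin{proof}
The sets $\{n+|y_0|+\sum_i|y_i-y_{i-1}|\le R\}$ are compact. By Lemma~\ref{lem:estimates} and the theorems of Prokhorov and Arzel\`a-Ascoli, a convergent subsequence exists. Under the limit $P$, the mean volume is finite by lower semicontinuity, and $y_0$ has law $\bar m$.

Each $\sigma\in\supp P$ is a limit of optimal grid strategies $\sigma^{\rho,h}$. Let $\tilde\sigma$ have the same initial holding as $\sigma$. Round its times and holdings to the grid, and start it from the initial holding of $\sigma^{\rho,h}$. The resulting strategies converge to $\tilde\sigma$. Each costs at least as much as $\sigma^{\rho,h}$, because merging simultaneous trades and deleting null ones turns it into a grid strategy without raising its cost. By continuity, $J_\varpi(\sigma)\le J_\varpi(\tilde\sigma)$.

For continuous $\chi$, the functional $\int_0^T\chi X\,dt$ is continuous and has uniformly bounded second moments. So its means converge, and $\E X(t)=M(t)$ for almost every $t$. Right-continuity and dominated convergence extend this identity to $[0,T)$. At $t=T$, it follows from the uniform integrability in Lemma~\ref{lem:estimates}.ii.
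\end{proof}

\section{Monotonicity}\label{sec:monotonicity}

Let $(\varpi,P)$ be any solution of Problem~\ref{pro1}. Inequality \eqref{eq:roundtrip} holds for every optimal strategy, all $s<t$, and all $\zeta\in\R$. Applying it to one such strategy with $\zeta=\pm(t-s)^{-1/2}$, we find
\begin{equation}\label{eq:holder}
|\varpi(t)-\varpi(s)|\le C|t-s|^{1/2}.
\end{equation}
Next, add a constant to $y_i,\dots,y_n$ in an optimal strategy and differentiate the cost. This gives
\begin{equation}\label{eq:foc}
\varpi(\tau_i)=-\int_{\tau_i}^TV'(X(t))\,dt-\bar u'(y_n).
\end{equation}
By subtraction,
\begin{equation}\label{eq:chord}
V'(y_i)=\frac{\varpi(\tau_{i+1})-\varpi(\tau_i)}{\tau_{i+1}-\tau_i},\qquad1\le i<n.
\end{equation}

Uniqueness follows from \eqref{eq:foc} and the Lagrangian form of the monotonicity identity in \cite{AG}, which is a version of the argument of Lasry and Lions \cite{LL}.

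\begin{theorem}\label{thm:uniqueness}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, the price in every solution of Problem~\ref{pro1} is $\frac12$-H\"older continuous, and any two such prices coincide on $\supp Q$.
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:holder}. Let $(\varpi,P)$ and $(\tilde\varpi,\tilde P)$ be solutions, with value functions $u$ and $\tilde u$. By \eqref{eq:ubound} and the finiteness of the mean volume, $J_0$ is integrable under both laws. Then \eqref{eq:payment} gives
\[
\int\big[J_\varpi-u(y_0,0)\big]\,d\tilde P+\int\big[J_{\tilde\varpi}-\tilde u(y_0,0)\big]\,dP=\int(J_\varpi-J_{\tilde\varpi})\,d(\tilde P-P)=0.
\]
Both integrands on the left are nonnegative. Thus $P$-almost every strategy is optimal for both prices, and by \eqref{eq:foc} the prices agree at its trading times. Since $|Q|\,dt\le\nu^++\nu^-$, they agree $|Q|\,dt$-almost everywhere, and hence on $\supp Q$.
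\end{proof}

The restriction to $\supp Q$ is necessary. Take $Q=0$, $\bar m=\delta_0$, and $V=\bar u=x^2/2$. After an integration by parts in \eqref{eq:J}, we see that not trading is optimal for every $C^1$ price with $\int_0^T(\varpi')^2dt+\varpi(T)^2\le2K$.

\subsection{Convergence}

Theorems~\ref{thm:existence} and \ref{thm:uniqueness} together give the following result, which requires no relation between $\rho$ and $h$.

\begin{corollary}\label{cor:convergence}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, $\varpi^{\rho,h}$ converges to the equilibrium price uniformly on $\supp Q$ as $\rho,h\to0$.
\end{corollary}

\section{The shape of the price}\label{sec:shape}

From now on, Assumptions~\ref{hyp:costs} and \ref{hyp:data} hold and $(\varpi,P)$ is a solution of Problem~\ref{pro1}. Fix $\eta\in(0,T/2)$. The positive constants $c$ and $C$ may depend on the data, the solution, and $\eta$. The \emph{gap} $\ell$ of a trade at $\tau\in[\eta,T-\eta]$ is the smaller of $\eta$ and the distance from $\tau$ to the other trades of the same strategy.

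We first show that a purchase supports the price from below by a parabola, and a sale does so from above.

\begin{lemma}\label{lem:parabola}
Let an optimal strategy trade from $a$ to $b$ at $\tau\in(0,T)$, and set
\[
e(t)=\sgn(b-a)\big[\varpi(t)-\varpi(\tau)-\lambda(a,b)(t-\tau)\big].
\]
Then $e\ge0$ from the preceding trade (or time $0$) to the following trade (or time $T$). If $\tau\in[\eta,T-\eta]$ and the trade has gap $\ell$, then
\begin{equation}\label{eq:parabola}
|b-a|\ge c\ell^{-1/2},\qquad e(t)\ge c\ell^{-3/2}(t-\tau)^2\quad\text{for }|t-\tau|\le\ell.
\end{equation}
\end{lemma}

\begin{proof}
By reflection, assume $\Delta=b-a>0$, and write $\lambda=\lambda(a,b)$. Moving the trade to time $t$ changes the cost by $\Delta e(t)$, which proves the first claim.

Let $x=a$ if $\ell$ is the distance to the preceding trade, and let $x=b$ otherwise. Move the trade to $t$, where $|t-\tau|\le\ell$, and then replace the holding $x$ by $x+\zeta$, keeping all other holdings. By \eqref{eq:foc} and \eqref{eq:chord}, the total change in cost is at most
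\begin{equation}\label{eq:variation}
\Delta e(t)\pm\zeta\big[e(t)+(\lambda-V'(x))(t-\tau)\big]+C\ell\zeta^2,
\end{equation}
with the upper sign for $x=b$. Indeed, the second derivative in $\zeta$ is at most $2\gamma_1\ell$ when $\ell$ is the distance to a neighboring trade. Otherwise $\ell=\eta$, and it is at most $\gamma_1(T+1)$.

For $t=\tau$, choose $\zeta$ so that the trade has size zero, and delete it. This saves $K$, so $K\le C\ell\Delta^2$. For general $t$, minimizing \eqref{eq:variation} in $\zeta$ gives
\[
4C\ell\,\Delta e(t)\ge\big[e(t)+(\lambda-V'(x))(t-\tau)\big]^2.
\]
By \eqref{eq:secant}, either $e(t)\ge\gamma_0\Delta|t-\tau|/4$ or the right-hand side is at least $(\gamma_0\Delta|t-\tau|/4)^2$. In both cases $e(t)\ge c\Delta(t-\tau)^2/\ell$, and \eqref{eq:parabola} follows.
\end{proof}

\begin{lemma}\label{lem:separation}
Suppose that one optimal strategy buys at $\tau$ with gap $\ell$, and that one sells at $\tau'$ with gap $\ell'$, where $\tau,\tau'\in[\eta,T-\eta]$. Then $\min\{\ell,\ell'\}\le C_1|\tau-\tau'|$, for a constant $C_1$ independent of the two strategies.
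\end{lemma}

\begin{proof}
By reflection, assume $\ell\le\ell'$. We may also assume $d=|\tau-\tau'|\le\ell/2$. Let $\lambda'$ be the slope of the sale. Lemma~\ref{lem:parabola} at $\tau'\pm\ell'$ and \eqref{eq:holder} give $|\lambda'|\le C\ell^{-1/2}$. The points $\tau\pm\ell/2$ lie within both gaps, so
\[
2\varpi(\tau)+c\sqrt\ell\le\varpi(\tau+\tfrac\ell2)+\varpi(\tau-\tfrac\ell2)\le2\varpi(\tau')+2\lambda'(\tau-\tau')\le2\varpi(\tau)+C\sqrt d.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:shape}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, $\nu^\pm=Q^\pm dt$ on $(0,T)$. If $Q>0$ almost everywhere on an open interval $I\subset(0,T)$, then $\varpi$ is strictly convex on $I$. Moreover, for an optimal strategy with no sale in $I$, the slope of each purchase in $I$ is a subgradient of $\varpi|_I$ at the time of that purchase. The reflected statements hold where $Q<0$.
\end{theorem}

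\begin{proof}
The optimal strategies form a closed set, which is a countable union of compact sets. So their purchase times and their sale times form two Borel sets. By Lemma~\ref{lem:separation}, with $\eta$ arbitrary, these sets do not meet in $(0,T)$. Thus $\nu^+$ and $\nu^-$ are mutually singular there, and they form the Jordan decomposition of $Q\,dt$.

In particular, almost every strategy is optimal and has no sale in $I$. The successive purchases of such a strategy in $I$ have increasing slopes. Therefore the inequality $e\ge0$ of Lemma~\ref{lem:parabola} extends, one purchase at a time, to all of $I$. The times of these purchases are dense in $I$, because $\nu^+=Q\,dt$ there. A continuous function with supporting lines at a dense set of points is convex. Strict convexity follows from \eqref{eq:parabola}.
\end{proof}

\begin{proposition}\label{prop:oscillation}
Let $I,I'\subset[\eta,T-\eta]$ be open intervals of length at least $d$, both contained in an interval of length $L$. If $Q>0$ almost everywhere on $I$ and $Q<0$ almost everywhere on $I'$, then
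\[
\max\{\osc_I\varpi,\ \osc_{I'}\varpi\}\ge c\,d^2L^{-3/2}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:separation}, either all optimal purchases in $I$ or all optimal sales in $I'$ have gap at most $C_1L$. By reflection, assume the former. The convex function $\varpi|_I$ has a second-order expansion almost everywhere. By \eqref{eq:parabola}, for a suitable $c$, the set where this expansion exists and $\varpi''<cL^{-3/2}$ contains no purchase time. It is therefore $\nu^+$-null, and hence Lebesgue-null. The singular part of $\varpi''$ is nonnegative, so $\varpi''\ge cL^{-3/2}$ on $I$ in the sense of distributions. The estimate follows.
\end{proof}

\begin{theorem}\label{thm:rough}
Under Assumptions~\ref{hyp:costs} and \ref{hyp:data}, every solution of Problem~\ref{pro1} has the following properties.
\begin{enumerate}
\item[i.] Let $t_0\in(0,T)$. If, for some $\delta>0$, $Q$ has one strict sign almost everywhere on $(t_0-\delta,t_0)$ and the opposite one on $(t_0,t_0+\delta)$, then for all small $r$,
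\[
c\sqrt r\le\osc_{[t_0-r,t_0+r]}\varpi\le C\sqrt r.
\]
\item[ii.] For the $C^\infty$ supply given by $Q(T/2+s)=e^{-1/s^2}\sin(\pi/s)$, the price has infinite total variation.
\item[iii.] For almost every Brownian path $Q$ that vanishes somewhere in $(0,T)$, the price has infinite total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i.\ follows from \eqref{eq:holder} and Proposition~\ref{prop:oscillation} with $d=r$ and $L=2r$. For ii., the supply alternates in sign on the intervals $I_j=T/2+(\frac1{j+1},\frac1j)$. For large $j$, the pair $I_{2j},I_{2j+1}$ contributes at least $c/j$ to the variation.

For iii., we use It\^o's theorem that Brownian excursions from zero, indexed by local time, form a Poisson point process \cite[Chapter XII]{RY}. For each $j$, cut the local time axis into blocks of length $2^{-j}$. Call a block \emph{marked} if its excursions have total duration at most $10\cdot4^{-j}$ and include a positive one and a negative one with durations in $(4^{-j},4^{1-j}]$. For fixed $j$, blocks are marked independently. By scaling, the probability $p>0$ of being marked does not depend on $j$.

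By Chebyshev's inequality and the Borel-Cantelli lemma, almost surely every rational interval $[l_1,l_2]\subset(0,\infty)$ contains at least $\frac p2(l_2-l_1)2^j$ marked blocks for all large $j$. If the path vanishes in $(0,T)$, then almost surely one such interval corresponds to times in some $[\eta,T-\eta]$. By Proposition~\ref{prop:oscillation}, each of its marked blocks contains an excursion interval, of length in $(4^{-j},4^{1-j}]$, on which $\varpi$ oscillates by at least $c2^{-j}$. These intervals are disjoint as the block and $j$ vary. Hence every large $j$ contributes a fixed positive amount to the variation.
\end{proof}

\section{The square-root law}\label{sec:law}

We now determine the exact profile of the singularity. A simple zero of $Q$ corresponds to $\beta=1$ and $q=-Q'(t_0)$ below.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{hyp:costs}--\ref{hyp:gamma} hold. Let $t_0\in(0,T)$, $q\ne0$, and $\beta\ge0$ satisfy
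\[
Q(t_0+s)=-(q+o(1))\sgn(s)|s|^\beta\qquad\text{as }s\to0.
\]
Then there is $K_*\in[K,2K]$ such that, for every solution of Problem~\ref{pro1},
\begin{equation}\label{eq:law}
\varpi(t_0+s)-\varpi(t_0)\sim\sgn(qs)\sqrt{\gamma K_*|s|}\qquad\text{as }s\to0,
\end{equation}
and
\begin{equation}\label{eq:tail}
P\big(\sgn(q)X(t_0)>z\big)\sim\frac{2|q|}{2\beta+3}\Big(\frac{K_*}\gamma\Big)^{\beta+1}z^{-2\beta-3}\qquad\text{as }z\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat one solution, because Theorem~\ref{thm:uniqueness} and \eqref{eq:law} then show that $K_*$ does not depend on it. By reflection, assume $q>0$, and translate time so that $t_0=0$. Choose $\delta>0$ such that $[-3\delta,3\delta]$ lies in the time horizon, $Q>0$ on $(-2\delta,0)$, and $Q<0$ on $(0,2\delta)$. Take $\eta=\delta$.

Call a strategy \emph{good} if it is optimal, starts in $\supp\bar m$, and trades in $(-2\delta,2\delta)$ only by buying at negative times and selling at positive times. By Theorem~\ref{thm:shape}, almost every strategy is good, and the trading times of good strategies are dense in this interval. All trades below belong to good strategies, and all error terms are uniform over these strategies. We call the two holdings adjacent to a trade its \emph{lower} and \emph{upper} holdings.

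By \eqref{eq:holder} and \eqref{eq:chord}, a holding $x$ kept between consecutive trades at $s<t$ satisfies
\begin{equation}\label{eq:holding}
|x|\le C(t-s)^{-1/2}.
\end{equation}
Initial holdings are bounded. By \eqref{eq:foc}, so are final holdings acquired before time $2\delta$. The price is convex on $[-2\delta,0]$ and concave on $[0,2\delta]$, so its difference quotients in $[-\delta,\delta]$ are bounded below. By \eqref{eq:chord} and \eqref{eq:holding}, holdings adjacent to trades in $[-\delta/2,\delta/2]$ are therefore bounded below.

\medskip\noindent\textbf{Step 1. The gain from a short holding period.}
Let $A(t)$ be the infimum of the cost from time $t$ onward, over strategies that start from the holding $0$ and make a first trade at $t$, possibly of size zero. The function $A$ is bounded above. It is also bounded below, since an agent may wait until $t$ and then follow any such strategy. If an optimal strategy trades at $t$ from the holding $a$, its remaining cost, including that trade, is $A(t)-a\varpi(t)$.

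With $V^*$ the Legendre transform of $V$, set
\[
G(s,t)=\max_x\big\{x(\varpi(t)-\varpi(s))-(t-s)V(x)\big\}=(t-s)V^*\Big(\frac{\varpi(t)-\varpi(s)}{t-s}\Big).
\]
Dynamic programming gives
\begin{equation}\label{eq:dpp}
G(s,t)\le K+A(t)-A(s),\qquad s<t,
\end{equation}
with equality when $s$ and $t$ are consecutive trades.

We claim that $A$ has one-sided limits at $0$ along trading times. Let $s<t$ be trading times in $[-\delta/2,\delta/2]$ of the same sign, possibly of different strategies. If they are negative, the agent who buys at $s$ could wait until $t$. If they are positive, the holding reached by the sale at $t$ could already be acquired at $s$. In either case,
\begin{equation}\label{eq:shift}
A(s)\le A(t)+(t-s)V(x)-x\big(\varpi(t)-\varpi(s)\big),
\end{equation}
where $x$ is the lower holding of that purchase or sale. By Theorem~\ref{thm:shape} and \eqref{eq:secant}, $\varpi(t)-\varpi(s)\ge(t-s)V'(x)$. If $x\ge0$, the last two terms in \eqref{eq:shift} sum to at most
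\[
(t-s)\big(V(x)-xV'(x)\big)\le(t-s)V(0).
\]
If $x<0$, then $x$ is bounded and \eqref{eq:holder} applies. Thus $A(s)\le A(t)+C\sqrt{t-s}$. On each side of $0$, the upper limit of $A$ along trading times is therefore at most its lower limit. This proves the claim. Denote the left and right limits by $A_-$ and $A_+$.

Define
\[
g(s,t)=\frac{(\varpi(t)-\varpi(s))^2}{2\gamma(t-s)},\qquad K_*=\min\{2K,\ K+A_+-A_-\}.
\]
Assumption~\ref{hyp:gamma} gives $V^*(p)\sim p^2/(2\gamma)$ at infinity. With \eqref{eq:holder}, this yields $G=g+o(1)$ as $t-s\to0$. Also, \eqref{eq:roundtrip} for one fixed optimal strategy, with $\zeta=\pm2\sqrt{K/(\gamma(t-s))}$, yields $g\le2K+o(1)$. From \eqref{eq:dpp} and the density of trading times we conclude that, as $s,t\to0$,
\begin{equation}\label{eq:gain}
g(s,t)\le
\begin{cases}
K+o(1),&s<t\le0\ \text{ or }\ 0\le s<t,\\
K_*+o(1),&s<0<t.
\end{cases}
\end{equation}
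Equality holds in \eqref{eq:gain} when $s$ and $t$ are consecutive trades.

\medskip\noindent\textbf{Step 2. Trades on the same side occur at different scales.}
Let $s<t<0$ be consecutive trades, with $s\to0$. Then $g(s,t)\to K$. The difference quotient of $\varpi$ on $[s,t]$ is bounded below, so it is eventually positive. By convexity, the quotient on $[s,0]$ is at least as large. Hence
\[
K+o(1)\ge g(s,0)\ge\frac{|s|}{t-s}\,g(s,t),
\]
which forces $t/s\to0$. Similarly, concavity gives $s/t\to0$ for consecutive trades $0<s<t$ with $t\to0$.

Thus a purchase at a time $t$ near $0$ is not preceded by another trade within distance $O(|t|)$, and a sale is not followed by one. By \eqref{eq:holding} and the bounds on initial and final holdings,
\begin{equation}\label{eq:lower}
\text{the lower holding of a trade at time $t$ is $o(|t|^{-1/2})$ as $t\to0$.}
\end{equation}

\medskip\noindent\textbf{Step 3. Rescaling.}
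Set $\phi_r(s)=r^{-1/2}(\varpi(rs)-\varpi(0))$. By \eqref{eq:holder}, this family is precompact for locally uniform convergence. Fix a sequence $r\to0$ along which $\phi_r\to\phi$. The limit is nondecreasing, convex on $(-\infty,0]$, and concave on $[0,\infty)$, and $|\phi(s)|\le C\sqrt{|s|}$.

Consider a trade at time $rs$, with $s$ in a fixed compact subset of $\R\setminus\{0\}$. Let $\lambda$ be its slope, $\Delta$ its size, and $b$ its upper holding. By Theorem~\ref{thm:shape}, the \emph{rescaled slope} $p_r=\sqrt r\lambda$ is a subgradient or supergradient of $\phi_r$ at $s$, so it is bounded. By \eqref{eq:lower} and \eqref{eq:secant}, $b=O(r^{-1/2})$. Since $\lambda$ is the mean of $V'$ between the two holdings, Assumption~\ref{hyp:gamma} gives
\begin{equation}\label{eq:size}
\sqrt r\,b=2p_r/\gamma+o(1),\qquad\sqrt r\,\Delta=2p_r/\gamma+o(1).
\end{equation}

Suppose that $s<0$ and $p_r\ge p$ for a fixed $p>0$. Then $b$ is too large to be a final holding, so there is a next trade, at a time $rt$. By \eqref{eq:chord},
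\begin{equation}\label{eq:next}
\phi_r(t)-\phi_r(s)=(2p_r+o(1))(t-s).
\end{equation}
The H\"older bound gives $t-s\le C_p$. The next trade has three further properties:
\begin{enumerate}
\item[(a)] its size is at least $c_pr^{-1/2}$, by \eqref{eq:parabola};
\item[(b)] if it is a purchase, then $t=o(1)$, by Step 2;
\item[(c)] if $t\ge\varepsilon'$ for a fixed $\varepsilon'>0$, it is a sale with upper holding $b$, so by \eqref{eq:size} its rescaled slope is $p_r+o(1)$ and its size is $(1+o(1))\Delta$.
\end{enumerate}
The same statements hold, with time reversed, for a sale and the trade preceding it.

\medskip\noindent\textbf{Step 4. The balance condition makes $\phi$ odd.}
For $p>0$, let $s_p$ and $t_p$ be the measures of $\{s<0:\phi'(s)>p\}$ and $\{t>0:\phi'(t)>p\}$. Up to null sets, these are bounded intervals with an endpoint at $0$. We show that $s_p\le t_p$. Assume $s_p>0$, and fix $0<\varepsilon<s_p/2$ and $\varepsilon'>0$.

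The difference quotient $p'$ of $\phi$ on $[-s_p,-s_p+\varepsilon]$ exceeds $p$. By convexity, purchases in $r[-s_p+\varepsilon,-\varepsilon]$ have rescaled slope at least $p'-o(1)$. Their sizes are at most $C_{p,\varepsilon}r^{-1/2}$. By concavity, sales in $[r(t_p+\varepsilon),2\delta)$ have rescaled slope at most $p+o(1)$.

By (a)--(c), for small $r$ each of these purchases is followed by one of two kinds of trade. The first is a trade in $(-r\varepsilon',r\varepsilon')$ of size at least $c_{p,\varepsilon}\Delta$. The second is a sale in $(0,r(t_p+\varepsilon))$ of size $(1+o(1))\Delta$. Within a strategy, distinct purchases have distinct successors. Summing and taking expectations, we obtain
\begin{align*}
\nu^+\big(r[-s_p+\varepsilon,-\varepsilon]\big)\le{}&(1+o(1))\,\nu^-\big((0,r(t_p+\varepsilon))\big)\\
&+C_{p,\varepsilon}(\nu^++\nu^-)\big((-r\varepsilon',r\varepsilon')\big).
\end{align*}
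Now use $\nu^\pm=Q^\pm dt$, divide by $qr^{\beta+1}/(\beta+1)$, and let $r\to0$. This gives
\[
(s_p-\varepsilon)^{\beta+1}-\varepsilon^{\beta+1}\le(t_p+\varepsilon)^{\beta+1}+2C_{p,\varepsilon}(\varepsilon')^{\beta+1}.
\]
Letting $\varepsilon'\to0$ and then $\varepsilon\to0$ yields $s_p\le t_p$. The time-reversed argument yields $t_p\le s_p$. Since $\phi'\ge0$, it follows that $\phi'$ is even almost everywhere, so $\phi$ is odd.

\medskip\noindent\textbf{Step 5. Identification of $\phi$.}
Apply Proposition~\ref{prop:oscillation} to $r(-2R,-R)$ and $r(R,2R)$. As $\phi$ is odd, it is not constant on $(R,2R)$ for any $R>0$. By concavity and oddness, $\phi'>0$ at every point of differentiability. Moreover, \eqref{eq:gain} for the pair $(-rt,rt)$ gives
\begin{equation}\label{eq:upper}
\phi(t)\le\sqrt{\gamma K_*t},\qquad t\ge0.
\end{equation}

Let $\phi$ be differentiable at $s<0$, and choose purchases at times $rs_r$ with $s_r\to s$. Their rescaled slopes tend to $p=\phi'(s)>0$. Let $rt_r$ be the times of the next trades. Along a subsequence, these trades are all of one kind, and $t_r\to t\ge0$.

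If they are purchases, then $t=0$ by (b). Equality in \eqref{eq:gain} gives $\phi(|s|)^2=2\gamma K|s|\ge\gamma K_*|s|$. If they are sales, equality in \eqref{eq:gain}, together with \eqref{eq:upper}, gives
\[
\phi(|s|)=\sqrt{2\gamma K_*(t+|s|)}-\phi(t)\ge\sqrt{\gamma K_*}\Big(\sqrt{2(t+|s|)}-\sqrt t\Big)\ge\sqrt{\gamma K_*|s|}.
\]
In both cases \eqref{eq:upper} is an equality at $|s|$. Hence $\phi(s)=\sgn(s)\sqrt{\gamma K_*|s|}$ on $\R$. This limit does not depend on the sequence, which proves \eqref{eq:law}.

To see that $K_*\ge K$, let the purchase at $rs_r$ go from $a$ to $b$. Omitting it and keeping $a$ until the next trade cannot lower the cost. By \eqref{eq:chord},
\[
K\le r(t_r-s_r)\big[V(a)-V(b)+(b-a)V'(b)\big].
\]
By \eqref{eq:lower}, \eqref{eq:size}, and \eqref{eq:next}, the right-hand side tends to
\[
\frac{2p^2(t-s)}\gamma=\frac{(\phi(t)-\phi(s))^2}{2\gamma(t-s)}=K_*\frac{(\sqrt t+\sqrt{|s|})^2}{2(t+|s|)}\le K_*.
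\]

\medskip\noindent\textbf{Step 6. The tail.}
Apply \eqref{eq:size} at $s=-1$, where now $p_r\to\phi'(-1)=\frac12\sqrt{\gamma K_*}$. It shows that the size and the upper holding of a purchase at time $-r$ are both $(1+o(1))\sqrt{K_*/(\gamma r)}$. Since $\nu^+=Q\,dt$ on $(-2\delta,0)$, the mean number of purchases in $(-r,0)$ is
\[
\mathcal N(r)\sim\int_0^rqs^\beta\sqrt{\gamma s/K_*}\,ds=\frac{2q}{2\beta+3}\sqrt{\gamma/K_*}\;r^{\beta+3/2}.
\]
By Step 2, all purchases of a strategy in $(-r,0)$ except the first lie in an interval $(-o(r),0)$. Their mean number is $o(\mathcal N(r))$. So the probability of buying at least once in $(-r,0)$ is asymptotic to $\mathcal N(r)$.

For an agent who does so, $X(0)$ is the upper holding of the last such purchase. For an agent with no trade in a fixed interval $(-r_0,0)$, $X(0)$ is bounded in terms of $r_0$. Hence, for every $\varepsilon\in(0,1)$ and all large $z$, the event $\{X(0)>z\}$ lies between the events of buying in $(-r_-,0)$ and in $(-r_+,0)$, where $r_\pm=(1\pm\varepsilon)K_*/(\gamma z^2)$. This proves \eqref{eq:tail}.
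\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, the uniform error in Corollary~\ref{cor:convergence} is at least $c\sqrt h$ for small $h$. Indeed, on a grid cell contained in $[t_0,t_0+2h]$, the function $\varpi^{\rho,h}$ is affine, while \eqref{eq:law} gives $\varpi$ a second difference of order $\sqrt h$. We do not prove a matching upper bound.
\end{remark}

\begin{remark}
The supply is deterministic throughout. In particular, agents know the whole path in Theorem~\ref{thm:rough}.iii. We leave open whether the price is a semimartingale when a diffusive supply is revealed over time, as in \cite{GGR}.
\end{remark}

\end{document}
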